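# A short proof of the i.i.d. representation for residual-based empirical estimators in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Müller, Schick and Wefelmeyer for nonparametric regression with conditionally centered errors. It says that the average of a function $h$ of the residuals from a suitably undersmoothed leave-one-out local polynomial smoother is asymptotically linear. The assumptions are a bounded conditional error variance, a covariate density on $[0,1]$ that is bounded and bounded away from zero, Hölder smoothness of the regression function, and local smoothness of $h$ in the mean. The proof rests on an elementary maximal inequality and on the near symmetry of the smoother matrix. It uses no moments beyond the second, no exponential inequality, and no truncation of the errors. It also removes the requirement $n^{1/3}b_n\to\infty$ on the bandwidth from the original hypotheses.

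*Key words and Phrases.* Error distribution, leave-one-out smoother, heteroscedasticity, maximal inequality, equivalent kernel.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with $Y=r(X)+\varepsilon$ and $E(\varepsilon\mid X)=0$. The error need not be independent of the covariate. To estimate $E[h(\varepsilon)]$, one can use

$$\hat H=\frac1n\sum_{i=1}^n h(\hat\varepsilon_i),\qquad \hat\varepsilon_i=Y_i-\hat r_i,$$

where $\hat r_i$ is the leave-one-out local polynomial smoother at $X_i$, with degree $L$ and bandwidth $b_n$.

Müller, Schick and Wefelmeyer treat this estimator in two papers: in (2004a) for independent errors, and in (2003) for the present model. We call these MSW-I and MSW-II. The main result of MSW-II on nonparametric regression, Theorem 1 there, is the representation

$$\hat H=\frac1n\sum_{i=1}^n\big(h(\varepsilon_i)+\mu'(X_i,0)\varepsilon_i\big)+o_p(n^{-1/2}), \tag{1.1}$$

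where $\mu(x,v)=E(h(\varepsilon-v)\mid X=x)$ and the prime denotes the derivative in $v$. Under further regularity conditions on the error density, MSW-II deduce that $\hat H$ is efficient. Their results on functions with jumps and on nonlinear regression are separate theorems and are not considered here.

We prove (1.1) for a bounded conditional variance, a covariate density that is bounded and bounded away from zero on $[0,1]$, a regression function of Hölder smoothness $L+\beta$, and a function $h$ that is smooth of order $1+\alpha$ in the sense of Assumption 4 below, with $0<\alpha\le1$. The bandwidth must satisfy

$$n^{1/2}b_n^{L+\beta}\to0\quad\text{and}\quad n^{\alpha/(1+\alpha)}b_n\to\infty. \tag{1.2}$$

MSW-II require in addition that $n^{1/3}b_n\to\infty$, that the covariate density be continuous, and that the conditional variance be bounded away from zero. Their theorem is therefore contained in ours.

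The proof in MSW-II splits the remainder in (1.1) into three terms. Two of them are referred to MSW-I, as are the bounds on the weights and the bias of the smoother. The third requires control of weighted column sums of the smoother matrix. This is obtained in stages: for constant weights, again from MSW-I, then for uniformly continuous weights, and then by approximation. A version of the underlying smoother theory is written out in Müller, Schick and Wefelmeyer (2004b, Sections 3 and 4). It uses Bernstein's inequality, truncation of the errors, and a separate estimate for boundary strips, and it yields uniform rates that (1.1) does not need.

We keep the three terms and simplify the rest in two ways.

First, we split the square of a kernel sum into its diagonal and off-diagonal parts. The diagonal parts of all $n$ sums have a common bound, and the off-diagonal parts have small second moments. This gives uniform consistency of both the design matrices and the smoother in a few lines (Lemma 1).

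Second, we do not evaluate column sums. The rows of the smoother matrix $(A_{ij})$ sum to one, so the third term involves only the differences $a(X_i)A_{ij}-a(X_j)A_{ji}$, where $a=\mu'(\cdot,0)$. These are small on average for every bounded measurable $a$, by the continuity of translation in $L_1$ (Lemma 2). The argument needs neither the constant case nor a boundary estimate.

The other ingredients are known, and we include their proofs. For the weight bounds, polynomial reproduction and the equivalent kernel, see Fan and Gijbels (1996) and Tsybakov (2009). Expanding a square as in Lemma 1 is a classical device; for stronger maximal inequalities see Kuchibhotla and Patra (2022, Proposition B.1). The covariance identity (3.4) is called double centering by Chen, Syrgkanis and Austern (2022) and is related to the stability bounds of Bayle, Bayle, Janson and Mackey (2020). As we recall it, MSW-I also uses such a leave-two-out argument. Our account of that paper otherwise follows MSW-II.

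Section 2 treats the smoother, and Section 3 proves (1.1).

## 2. Properties of the smoother

We make the following assumptions on the model.

**Assumption 1.** The function $\tau^2(x)=E(\varepsilon^2\mid X=x)$ is bounded.

**Assumption 2.** The covariate has a density $m$ that vanishes off $[0,1]$ and is bounded and bounded away from zero on $[0,1]$.

**Assumption 3.** On $[0,1]$, the function $r$ has an $L$-th derivative that satisfies a Hölder condition with exponent $\beta>0$.

Let $K$ be a bounded symmetric probability density that vanishes off $[-1,1]$. Write

$$b=b_n,\quad N=(n-1)b,\quad U_{ij}=\frac{X_j-X_i}{b},\quad p(u)=(1,u,\dots,u^L)^\top,\quad e=p(0).$$

Then $\hat r_i=e^\top\hat\theta_i$, where $\hat\theta_i$ minimizes $\sum_{j:j\ne i}(Y_j-\theta^\top p(U_{ij}))^2K(U_{ij})$. If the minimizer is not unique, any measurable choice will do.

In this section, Assumptions 1 to 3 are in force, and

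$$n^{1/2}b^{L+\beta}\to0,\qquad N^2/n\to\infty. \tag{2.1}$$

We take $n$ so large that $b\le1/2$. The letter $C$ stands for constants that do not depend on $n$, $i$, $j$ or the data.

**Lemma 1.** *Let $k$ be a bounded measurable function that vanishes off $[-1,1]$. Let $\xi_j=1$ for all $j$, or $\xi_j=\varepsilon_j$ for all $j$. Then $T_i=N^{-1}\sum_{j:j\ne i}k(U_{ij})\xi_j$ satisfies*

$$\max_{i}|T_i-E(T_i\mid X_i)|=o_p(1).$$

**Proof.** Set $\zeta_{ii}=0$ and $\zeta_{ij}=k(U_{ij})\xi_j-E(k(U_{ij})\xi_j\mid X_i)$ for $j\neq i$. Then $|\zeta_{ij}|\le C(1+|\xi_j|)$. Given $X_i$, the variables $\zeta_{i1},\dots,\zeta_{in}$ are independent and centered, with variances at most $Cb$ by Assumptions 1 and 2. Hence the summands of $W_i=2\sum_{j<l}\zeta_{ij}\zeta_{il}$ are orthogonal, and $E[W_i^2]\le CN^2$. Now

$$\max_i\Big(\sum_j\zeta_{ij}\Big)^2=\max_i\Big(\sum_j\zeta_{ij}^2+W_i\Big)\le C\sum_j(1+\xi_j^2)+\Big(\sum_iW_i^2\Big)^{1/2}.$$

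The expectation of the right-hand side is at most $C(n+n^{1/2}N)$, which is $o(N^2)$ by (2.1). □

We apply the lemma first to the entries of the design matrices

$$S_i=\frac1N\sum_{j:j\ne i}p(U_{ij})p(U_{ij})^\top K(U_{ij}).$$

This gives

$$\max_i\|S_i-\bar S(X_i)\|=o_p(1),\quad\text{where}\quad \bar S(x)=\int p(u)p(u)^\top K(u)\,m(x+bu)\,du. \tag{2.2}$$

For $x\in[0,1]$, the point $x+bu$ stays in $[0,1]$ for all $u\in[0,1]$ or for all $u\in[-1,0]$. The integral of $pp^\top K$ over either interval is positive definite, because $K$ has mass $1/2$ there and a nonzero polynomial has finitely many zeros. By Assumption 2, there is thus a constant $\kappa$ such that all eigenvalues of all $\bar S(x)$, $x\in[0,1]$, lie in $[2/\kappa,\kappa/2]$.

Let $G$ be the event that all eigenvalues of $S_1,\dots,S_n$ lie in $[1/\kappa,\kappa]$. It is determined by the covariates, and $P(G)\to1$ by (2.2). *From now on we work on $G$.*

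The normal equations give $\hat r_i=\sum_jA_{ij}Y_j$ with $A_{ii}=0$ and

$$A_{ij}=\frac1N\,e^\top S_i^{-1}p(U_{ij})K(U_{ij}),\qquad j\ne i.$$

We have

$$|A_{ij}|\le \frac CN K(U_{ij})\quad\text{and}\quad\frac1N\sum_{j:j\ne i}K(U_{ij})=e^\top S_ie\le\kappa. \tag{2.3}$$

Since $K$ is bounded and symmetric, it follows that

$$|A_{ij}|\le \frac CN,\qquad\sum_j|A_{ij}|\le C,\qquad\sum_i|A_{ij}|\le C. \tag{2.4}$$

Moreover, $\sum_jA_{ij}p(U_{ij})^\top=e^\top S_i^{-1}S_i=e^\top$. So the weights reproduce polynomials of degree $L$, and in particular $\sum_jA_{ij}=1$. Put $\delta_i=\sum_jA_{ij}r(X_j)-r(X_i)$. A Taylor expansion of $r$ at $X_i$ and (2.4) give $|\delta_i|\le Cb^{L+\beta}$, because $A_{ij}=0$ for $|X_j-X_i|>b$. Thus

$$\Delta_i=\hat r_i-r(X_i)=\delta_i+\sum_jA_{ij}\varepsilon_j,\qquad\max_i|\delta_i|\le Cb^{L+\beta}=o(n^{-1/2}). \tag{2.5}$$

The sum in (2.5) equals $e^\top S_i^{-1}N^{-1}\sum_{j:j\neq i}p(U_{ij})K(U_{ij})\varepsilon_j$. We apply Lemma 1 again, now with $\xi_j=\varepsilon_j$, for which $E(T_i\mid X_i)=0$, and obtain

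$$\max_i|\Delta_i|=o_p(1). \tag{2.6}$$

The next lemma expresses the near symmetry of the weights. It uses the continuity of translation in $L_1$: for Lebesgue integrable $\psi$, one has $\int|\psi(x+t)-\psi(x)|\,dx\to0$ as $t\to0$ (Rudin, 1974, Theorem 9.5). Consequently,

$$\omega_n(\psi)=\iint|\psi(x+bu)-\psi(x)|K(u)\,dx\,du\to0.$$

**Lemma 2.** *Let $a$ be bounded and measurable on $[0,1]$, and set $D_{ij}=a(X_i)A_{ij}-a(X_j)A_{ji}$. Then*

$$\frac1n\sum_{i,j}|D_{ij}|=o_p(1).$$

**Proof.** Let $\Gamma=\int p(u)p(u)^\top K(u)\,du$ and $K^*(u)=e^\top\Gamma^{-1}p(u)K(u)$. Then $|K^*|\le CK$. The function $K^*$ is even, since the matrix $J=\operatorname{diag}(1,-1,\dots,(-1)^L)$ satisfies $p(-u)=Jp(u)$, $J\Gamma J=\Gamma$ and $Je=e$.

Let $g=a/m$ on $[0,1]$ and $g=0$ elsewhere. Replacing $S_i$ by $m(X_i)\Gamma$ turns $a(X_i)A_{ij}$ into

$$B_{ij}=\frac1N\,g(X_i)K^*(U_{ij}),\qquad j\ne i.$$

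Both $S_i$ and $m(X_i)\Gamma$ have bounded inverses. Hence the identity $S^{-1}-T^{-1}=S^{-1}(T-S)T^{-1}$ and (2.3) yield

$$\sum_{j:j\neq i}|a(X_i)A_{ij}-B_{ij}|\le C\|S_i-m(X_i)\Gamma\|.$$

As $K^*$ is even, $B_{ij}-B_{ji}=(g(X_i)-g(X_j))K^*(U_{ij})/N$. Therefore

$$\frac1n\sum_{i,j}|D_{ij}|\le C\max_i\|S_i-\bar S(X_i)\|+\frac Cn\sum_i\|\bar S(X_i)-m(X_i)\Gamma\|+\frac C{nN}\sum_{i\ne j}|g(X_i)-g(X_j)|K(U_{ij}).$$

The first term is $o_p(1)$ by (2.2). Since $m$ is bounded, the other two have expectations at most $C\omega_n(m)$ and $C\omega_n(g)$, and these tend to zero. □

## 3. The i.i.d. representation

Let $h$ be measurable. The following condition is Assumption C1 of MSW-II.

**Assumption 4.** There are constants $\alpha\in(0,1]$ and $c,C_1,C_2>0$ with the following property. For all $x\in[0,1]$ and $|v|,|w|\le c$, the expectation $\mu(x,v)=E(h(\varepsilon-v)\mid X=x)$ and the derivative $\mu'(x,0)$ exist, and

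$$E\big((h(\varepsilon+w+v)-h(\varepsilon+w))^2\mid X=x\big)\le C_1|v|^{1+\alpha}, \tag{3.1}$$

$$|\mu(x,v)-\mu(x,0)-\mu'(x,0)v|\le C_2|v|^{1+\alpha}. \tag{3.2}$$

**Theorem.** *Under Assumptions 1 to 4, and for every bandwidth satisfying (1.2),*

$$\hat H=\frac1n\sum_{i=1}^n\big(h(\varepsilon_i)+\mu'(X_i,0)\varepsilon_i\big)+o_p(n^{-1/2}).$$

**Proof.** The second part of (1.2) says that $N^{1+\alpha}/n\to\infty$. Since $\alpha\le1$, condition (2.1) holds. The function $a=\mu'(\cdot,0)$ is bounded, because (3.1) and (3.2) give

$$c|a(x)|\le(C_1c^{1+\alpha})^{1/2}+C_2c^{1+\alpha}.$$

Assumption 4 concerns small shifts only, so we introduce $\chi(v)=\max(-c/2,\min(v,c/2))$. Set

$$\phi_i(v)=h(\varepsilon_i-\chi(v))-h(\varepsilon_i)-\mu(X_i,\chi(v))+\mu(X_i,0).$$

By (2.6), with probability tending to one we have $\chi(\Delta_i)=\Delta_i$ for all $i$. In that case, $n^{1/2}$ times the remainder in the theorem equals $R_1+R_2+R_3$, where

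$$\begin{aligned}
R_1&=n^{-1/2}\sum_i\phi_i(\Delta_i),\\
R_2&=n^{-1/2}\sum_i\big(\mu(X_i,\chi(\Delta_i))-\mu(X_i,0)-a(X_i)\chi(\Delta_i)\big),\\
R_3&=n^{-1/2}\sum_ia(X_i)(\Delta_i-\varepsilon_i).
\end{aligned}$$

Write $E_*$ for conditional expectation given $X_1,\dots,X_n$. Under this conditioning, the $A_{ij}$ and $\delta_i$ are constants, and the errors are independent and centered. By the conditional Markov inequality, it is enough to show that each of the three terms has, on $G$, a conditional first absolute or second moment of order $o_p(1)$.

From (2.4) and (2.5) we get $E_*\Delta_i^2=\delta_i^2+\sum_jA_{ij}^2\tau^2(X_j)\le C/N$. Hence

$$E_*|\Delta_i|^{1+\alpha}\le CN^{-(1+\alpha)/2}. \tag{3.3}$$

Together with (3.2), this settles $R_2$:

$$E_*|R_2|\le C\big(n/N^{1+\alpha}\big)^{1/2}\to0.$$

Next consider $R_1$. We have $\phi_i(0)=0$. For all real $v$ and $w$, the definition of $\mu$ and (3.1) give

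$$E_*\phi_i(v)=0\quad\text{and}\quad E_*(\phi_i(v)-\phi_i(w))^2\le C_1|v-w|^{1+\alpha}.$$

Put $Z_i=\phi_i(\Delta_i)$ and $Z_{ij}=\phi_i(\Delta_i-A_{ij}\varepsilon_j)$ for $j\ne i$. Since $A_{ii}=0$, neither argument of $\phi_i$ involves $\varepsilon_i$. Integrating over $\varepsilon_i$ first, we find that $Z_i$ and $Z_{ij}$ are centered in $\varepsilon_i$, and that

$$E_*Z_i^2\le C_1E_*|\Delta_i|^{1+\alpha},\qquad E_*(Z_i-Z_{ij})^2\le C_1E_*|A_{ij}\varepsilon_j|^{1+\alpha}\le C|A_{ij}|^{1+\alpha}.$$

For $i\neq j$, the variable $Z_{ij}$ does not involve $\varepsilon_j$, while $Z_j$ and $Z_{ji}$ are centered in $\varepsilon_j$. So $E_*[Z_{ij}Z_j]=E_*[Z_{ij}Z_{ji}]=0$, and by symmetry $E_*[Z_iZ_{ji}]=0$. Therefore

$$E_*[Z_iZ_j]=E_*[(Z_i-Z_{ij})(Z_j-Z_{ji})]\le C\big(|A_{ij}|^{1+\alpha}+|A_{ji}|^{1+\alpha}\big). \tag{3.4}$$

By (2.4), $\sum_j|A_{ij}|^{1+\alpha}\le CN^{-\alpha}$. With (3.3) and (3.4) we arrive at

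$$E_*R_1^2\le C\big(N^{-(1+\alpha)/2}+N^{-\alpha}\big)\to0.$$

Finally, (2.5) and $\sum_iA_{ji}=1$ allow us to write

$$R_3=n^{-1/2}\sum_ia(X_i)\delta_i+n^{-1/2}\sum_j\varepsilon_j\sum_iD_{ij},$$

with $D_{ij}$ as in Lemma 2. By (2.4), $\sum_i|D_{ij}|\le C$. Thus

$$E_*R_3^2\le Cn\,b^{2(L+\beta)}+\frac Cn\sum_j\Big(\sum_iD_{ij}\Big)^2\le o(1)+\frac Cn\sum_{i,j}|D_{ij}|,$$

and this is $o_p(1)$ by Lemma 2. □

A bandwidth satisfying (1.2) exists whenever $L+\beta>(1+\alpha)/(2\alpha)$. For $\alpha\le1/2$ this is the smoothness required in MSW-II, and for $\alpha>1/2$ it is less than their requirement $L+\beta>3/2$. For example, if $\alpha=1$, the theorem covers the local linear smoother for every $\beta>0$, with $b_n=n^{-\gamma}$ and $1/(2+2\beta)<\gamma<1/2$.

## References

P. Bayle, A. Bayle, L. Janson and L. Mackey, Cross-validation confidence intervals for test error, *Advances in Neural Information Processing Systems* **33**, (2020). arXiv:2007.12671.

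Q. Chen, V. Syrgkanis and M. Austern, Debiased machine learning without sample-splitting for stable estimators, (2022). arXiv:2206.01825.

J. Fan and I. Gijbels, *Local Polynomial Modelling and Its Applications*, Chapman & Hall, London, 1996.

A. K. Kuchibhotla and R. K. Patra, On least squares estimation under heteroscedastic and heavy-tailed errors, *Ann. Statist.* **50**, (2022), 277–302. Numbering as in arXiv:1909.02088.

U. U. Müller, A. Schick and W. Wefelmeyer, Estimating the error distribution in nonlinear and nonparametric regression, preprint, (ca. 2003).

U. U. Müller, A. Schick and W. Wefelmeyer, Estimating linear functionals of the error distribution in nonparametric regression, *J. Statist. Plann. Inference* **119**, (2004a), 75–93.

U. U. Müller, A. Schick and W. Wefelmeyer, Estimating the error distribution function in nonparametric regression, technical report, (2004b). arXiv:1810.01645.

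W. Rudin, *Real and Complex Analysis, 2nd ed.*, McGraw-Hill, New York, 1974.

A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
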